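\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amssymb,amsmath,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}

\title{How Large Must a Markov Decision Processing Network Be\\ to Model a Switch?}
\author{Claude}
\date{Autonomous unpublished manuscript}

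\begin{document}
\maketitle

\begin{abstract}
In a Markov Decision Processing Network (MDPN), queues are served by a finite Markov decision process, and throughput-optimal schedules are found by solving that process. We ask how many state--action pairs the process needs if its capacity region is to equal, or approximate, a multiple of the capacity region of a switch.

For the $n\times n$ crossbar, equality takes $2^{\Theta(n)}$ pairs, although the region is defined by only $n^2+2n$ inequalities. The best approximation factor attainable with polynomially many pairs is $\sqrt n$, up to logarithmic factors, and a factor $n^{1/2-\epsilon}$ takes at least $\exp(n^{\epsilon-o(1)})$ pairs. When each request needs a fixed number $d$ of ports, the threshold is $n^{1-1/d}$. The lower bounds for approximation carry over to reduced models of quantum switches with fixed generation and success probabilities.

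The service process may have arbitrary cycles, transition probabilities and mixing times. To handle this, we replace the gate-by-gate induction used for acyclic dynamic programs with the dual prices of a single allocation problem.
\end{abstract}

\section{Introduction}

We study which capacity regions can be produced by a small service process. The setting is the Markov Decision Processing Network (MDPN) of \citet{BVW}, in which a finite Markov decision process (MDP) supplies service to a set of queues. Those authors identify the capacity region with the stationary service rates of the MDP. Their policy, WARP, attains the region by repeatedly solving the MDP with queue lengths as rewards.

The cost of this step depends on the number of states and actions, and in the motivating applications that number is large. A quantum switch must record which of its links hold an entanglement. An assemble-to-order system must record which components are in stock. In both cases the state space is exponential in the number of resources, a difficulty that \citet{BVW} point out. A natural response is model reduction: merge states, drop actions, split a decision into several smaller ones, or design a new process altogether, and then run WARP on the smaller model. This is useful only if the smaller model has roughly the right capacity region.

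In this article we show that, for switches, no small model has roughly the right capacity region. We also determine, up to logarithmic factors, how close a model of polynomial size can come.

\subsection{Small Models of Large Switches}

We first describe the problem informally. Definitions are given in Section~\ref{sec:model}.

\subsubsection{Trading Actions for States.}
An $n\times n$ crossbar serves a matching of inputs to outputs in each slot. It is an MDPN with one state and at least $n!$ actions. Decision-dependent service allows a shorter description. We can serve the inputs one at a time and let the state record the outputs already used. Up to a change of time unit this gives the same capacity region, with $O(n2^n)$ state--action pairs.

Random transitions give a second kind of saving. Suppose that each port is available with probability about $n^{-1/2}$, and that one request with two available ports is served in each slot. Pairwise independence is enough here, so the process has polynomial size. Its capacity region is within a factor $O(\sqrt n)$ of a multiple of the crossbar's.

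A general MDPN can combine memory and randomness, on many timescales at once. We prove that this improves the size of the first construction by at most a constant factor in the exponent. At polynomial size, it improves the approximation factor of the second by at most a power of $\log n$.

\subsubsection{Comparison with Linear Programs.}
The capacity region of an MDPN is a projection of a linear program whose size is linear in the numbers of state--action pairs and queues. So a region with no small linear description has no small MDPN. This observation says nothing about the crossbar, whose region is given by $n^2+2n$ inequalities. Our lower bounds therefore separate the linear programs of average-reward MDPs from linear programs in general.

\subsubsection{Prices in Place of Induction.}
Lower bounds for dynamic programs usually proceed from the inputs of a recursion to its output. An average-reward MDP has no such order. It can be unrolled by value iteration, but the number of rounds depends on the transition probabilities and is not bounded in terms of the number of states.

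We work directly with the Bellman inequalities. Each small set of ports supplies a potential function, which certifies that the requests using those ports receive little service. We splice these potentials into one potential, which certifies that a random perfect matching receives little service. The splice needs an additive constant for each set of ports. We obtain all of these constants at once, as the dual prices of an allocation problem.

\subsection{Contributions}

The \emph{size} of an MDPN is its number of state--action pairs. Consider a switch with $d$ pools of $n$ ports, where a request needs one port from each pool and $d\ge2$ is fixed. Capacity regions are compared up to a common scale factor.

\begin{enumerate}
\item For the crossbar, $d=2$, the smallest MDPN with exactly the right capacity region has size $2^{\Theta(n)}$ (Theorem~\ref{thm:exact}).
\item An MDPN of polynomial size can approximate the switch within a factor $O(n^{1-1/d})$ (Theorem~\ref{thm:upper}). Every MDPN of polynomial size has factor $\Omega(n^{1-1/d}/\log^4 n)$, and a factor $n^{1-1/d-\epsilon}$ needs size at least $\exp(n^{\epsilon-o(1)})$ (Theorem~\ref{thm:lower}).
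\item The loss is typical. A model of polynomial size that respects the port capacities suffers it on almost every permutation traffic pattern (Theorem~\ref{thm:typical}).
\item These approximation lower bounds also apply to reduced models of two-sided switches, such as quantum switches, with fixed generation and success probabilities (Corollary~\ref{cor:twosided}).
\end{enumerate}

The results concern models whose states and actions are listed explicitly. They do not rule out efficient scheduling algorithms that exploit the structure of a large model.

\subsection{Literature Review}

\subsubsection{Switched Networks and MDPNs.}
MaxWeight scheduling is due to \citet{TE}, and \citet{MMAW} developed it for the crossbar. \citet{BVW} show that it can fail when decisions affect future service, and replace its one-slot optimization with an MDP. For quantum switches, \citet{Srikant} gives algorithms based on linear programming that stabilize a guaranteed fraction of the capacity region without solving the MDP. Corollary~\ref{cor:twosided} shows that a fraction independent of $n$ cannot be obtained by restricting the switch to an MDP of polynomial size.

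\subsubsection{Extended Formulations.}
\citet{Yannakakis} began the study of lower bounds for linear programs that project onto a given polytope. \citet{Rothvoss} proved an exponential bound for the matching polytope of general graphs. For bipartite graphs, such bounds can hold only for restricted linear programs. The closest published result to Theorem~\ref{thm:exact} is that of \citet{FP}, who prove an exponential bound for representing the bipartite perfect matching polytope by uncapacitated network flows. That setting corresponds to deterministic transitions and exact representation.

\subsubsection{Dynamic Programs and Monotone Circuits.}
\citet{JS} prove exponential lower bounds for acyclic dynamic programs that solve the assignment problem exactly. \citet{JuknaSeiwert} give lower bounds for approximation by $(\max,+)$ circuits, including for hypergraph matchings. \citet{Razborov} proved a superpolynomial bound on the monotone Boolean complexity of matching, and \citet{CGRSS} raised it to $\exp(n^{1/3-o(1)})$ using sunflowers of matchings. \citet{Pudlak} extended monotone lower bounds to acyclic circuits with real values.\footnote{We also recall two 2026 preprints whose details we have not been able to verify. One, by Hertrich and Stargalla, gives exponential bounds for computing maximum-weight matchings exactly by acyclic $(\max,+)$ circuits with scalar multiplication. The other, by Rao, gives a monotone Boolean bound with exponent about $\sqrt n$ for matching, including a gap version. We claim no priority for those acyclic settings.}

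Our proof borrows its outline from this literature. Describing a computation by small sub-matchings is Razborov's idea. Building a false certificate from many true ones is the fusion method, surveyed by \citet{Wigderson}. Our counting lemma uses the minimal-fragment argument of \citet{PP}. The new step is the use of dual prices, which makes the fusion exact for real-valued systems with cycles. To our knowledge, no superpolynomial lower bound was known for representing the crossbar region by a general average-reward MDP, either exactly or approximately.

\subsection{Organization}
Section~\ref{sec:model} defines the model and the notion of approximation. Section~\ref{sec:constructions} gives two service processes that model a switch. Section~\ref{sec:lower} states the lower bounds for approximation and derives them from a geometric proposition. That proposition, and the lower bound for exact representation, are proved in the appendices.

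\section{Networks and Switches: Model Description}\label{sec:model}

\subsection{Basic Notation}
Vector inequalities are coordinatewise. We write $\bm 1$ for the all-ones vector and $\bm 1_S$ for the indicator vector of a set $S$. For a vector $\bm p$ we put $p(S)=\sum_{i\in S}p_i$.

\subsection{Network Model}

\subsubsection{Servers: States, Actions and Size.}
An MDPN has a finite set $\cR$ of request classes, a finite set $\cZ$ of server states and a finite set $\cA$ of actions. Action $a$ in state $z$ offers a random amount of service with mean $\bm\sigma(z,a)\in\R_+^{\cR}$, and the next state has law $P(\cdot\mid z,a)$. The \emph{size} of the network is $N=|\cZ||\cA|$.

\subsubsection{The Capacity Region.}
A \emph{stationary flow} is a probability distribution $x$ on $\cZ\times\cA$ such that
\begin{equation}\label{eq:flow}
\sum_a x(z',a)=\sum_{z,a}x(z,a)P(z'\mid z,a),\qquad z'\in\cZ .
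\end{equation}
Equivalently, $x(z,a)=\mu(z)\pi(a\mid z)$, where $\pi$ is a policy that sees only the server state and $\mu$ is stationary under $\pi$. We define
\begin{equation}\label{eq:capacity}
\cC=\Big\{\bm\lambda\in\R_+^{\cR}:\ \bm\lambda\le\sum_{z,a}x(z,a)\bm\sigma(z,a)\text{ for some stationary flow }x\Big\}.
\end{equation}
Up to its boundary, this is the set of stabilizable arrival rates described in \citet[Theorem 1]{BVW}, where the service process is unichain. We take \eqref{eq:capacity} as the definition of the capacity region. Our constructions are unichain, and our lower bounds need no assumption on the chain structure.

\subsubsection{Requests: Ports and Matchings.}
Fix $n,d\ge2$. The set $V$ of \emph{ports} consists of $d$ pools of $n$ ports each. A class $r\in\cR$ is a set containing one port from each pool, so $|\cR|=n^d$. A \emph{matching} is a set $S$ of pairwise disjoint classes, and $V(S)$ denotes their union. The matching is \emph{perfect} if $|S|=n$. Throughout,
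\[
\ell=\ln(dn).
\]
The switch that can serve any matching in each slot has capacity region
\[
\cB=\operatorname{conv}\{\bm 1_S: S\text{ is a matching}\}\subseteq\R_+^{\cR}.
\]
For $d=2$ this is the crossbar. The \emph{load} of $\bm\lambda$ at port $v$ is $\sum_{r\ni v}\lambda_r$. We use the standard inclusions
\begin{equation}\label{eq:greedy}
\cB\subseteq\{\bm\lambda\ge\bm 0:\text{ every load is at most }1\}\subseteq d\,\cB .
\end{equation}
To see the second, take weights $\bm q\ge\bm 0$ and build a matching $S$ greedily, heaviest class first. Every class meets a member of $S$ of at least the same weight. So $\bm q\cdot\bm\lambda\le d\,q(S)$ whenever all loads are at most $1$. Since $\cB$ is compact, convex and downward closed in $\R_+^{\cR}$, the inclusion follows by separation.

\subsection{Approximation}

\begin{definition}
An MDPN with capacity region $\cC$ \emph{approximates} a set $\cC'\subseteq\R_+^{\cR}$ \emph{within a factor} $\kappa\ge1$ if, for some $\alpha>0$,
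\[
\frac{\alpha}{\kappa}\,\cC'\subseteq\cC\subseteq\alpha\,\cC' .
\]
If $\kappa=1$, we say that it \emph{represents} $\cC'$.
\end{definition}

The constant $\alpha$ is a choice of time unit and is unrestricted. A model may therefore spend arbitrarily many of its own slots on one slot of the switch.

\section{Service Processes that Model a Switch}\label{sec:constructions}

\subsection{Exact Representation}

Let $d=2$, and call the two pools inputs and outputs. Take as states the proper subsets $J$ of the outputs. An action names an output and says whether to serve. If the named output lies in $J$, it is replaced by the first output outside $J$. Call the resulting output $j$. If the action says to serve, one request from input $|J|+1$ to output $j$ is served. The next state is $J\cup\{j\}$, or $\emptyset$ if this set contains every output.

Each return to $\emptyset$ takes $n$ slots and serves a matching, and every matching can be served in this way. Hence $\cC=\cB/n$. The process can be made aperiodic by idling with probability $1/2$ in each slot, which only changes the time unit. This proves the first statement below.

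\begin{theorem}\label{thm:exact}
Let $d=2$ and $n\ge3$. Some MDPN of size at most $2n2^n$ represents $\cB$. Every MDPN of size $N$ that represents $\cB$ satisfies
\[
N^2(N+n^2)\ge\binom{n}{\lceil n/3\rceil}.
\]
In particular, $N\ge2^{0.3n}$ for all large $n$.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:exact}.

\subsection{Approximation by Random Availability}

Our second construction limits the load at a port by making the port available only occasionally. It does not need to remember past decisions.

\begin{theorem}\label{thm:upper}
For each integer $1\le s\le n$, some MDPN of size at most $(2n)^{d(s+2)}$ approximates $\cB$ within a factor $d\,2^{d+1}(n/s)^{1-1/d}$.
\end{theorem}

\begin{proof}
Choose a prime $\rho\in[n,2n]$. Put $t=\lfloor\rho\,(s/2n)^{1/d}\rfloor$ and $\beta=t/\rho$. Then $t\ge1$, so
\[
\tfrac12(s/2n)^{1/d}\le\beta\le(s/2n)^{1/d}.
\]
The state is a pair $(u,u')\in\mathbb Z_\rho^2$ for each pool, drawn uniformly and independently in every slot. Port $i$ of that pool is \emph{available} if $ui+u'\bmod\rho$ lies in $\{0,\dots,t-1\}$. Each port is available with probability $\beta$. These events are pairwise independent within a pool, and different pools are independent. An action is a matching with at most $s$ classes. It serves one request from each of its classes whose ports are all available. The size is at most $\rho^{2d}(n^d+1)^s\le(2n)^{d(s+2)}$.

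Every load is at most $\beta$, so $\cC\subseteq d\beta\,\cB$ by \eqref{eq:greedy}. Now fix a matching $M$, and serve all of its available classes whenever there are at most $s$ of them. Given that $r\in M$ is available, the expected number of other available classes of $M$ is at most $n\beta^d\le s/2$. By Markov's inequality, $r$ is then served with probability at least $1/2$. Since $\cC$ is convex, it contains $(\beta^d/2)\cB$. The resulting factor is $2d\beta^{1-d}\le d\,2^{d+1}(n/s)^{1-1/d}$.
\end{proof}

Taking $s=1$ gives polynomial size and a factor $O(n^{1-1/d})$. In this model the actions have no effect on the state. We show next that allowing them an arbitrary effect gains at most a power of $\log n$.

\section{Lower Bounds for Approximation}\label{sec:lower}

The main result of the paper is the following.

\begin{theorem}\label{thm:lower}
Let $n,d\ge2$. If an MDPN of size $N$ approximates $\cB$ within a factor $\kappa$, then
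\[
\log_2N\ \ge\ \frac{n^{1-1/d}}{3600\,d^2\,\kappa\,\ln^3(dn)}-\frac d2\log_2n-1 .
\]
\end{theorem}

For fixed $d$, polynomial size therefore forces $\kappa=\Omega(n^{1-1/d}/\log^4n)$. We deduce the theorem from a statement about typical matchings.

\begin{theorem}\label{thm:typical}
Consider an MDPN of size $N$ in which every $\bm\lambda\in\cC$ has load at most $\alpha$ at every port. Let $w\ge1$ be an integer and put
\begin{equation}\label{eq:K}
K=1800\,d^2\,w\,n^{1/d}\,\ell^3 .
\end{equation}
For all but a fraction $N(N+n^d)2^{-w}$ of the perfect matchings $M$,
\[
\max_{\bm\lambda\in\cC}\ \sum_{r\in M}\lambda_r\le\alpha K .
\]
\end{theorem}

The port constraints alone would allow a total rate of $\alpha n$ on $M$.

The proof has three parts. Section~\ref{sec:potentials} converts the MDPN into a finite set of points in $\R^V$. Section~\ref{sec:certificate} states a proposition that holds for every such set and derives both theorems from it. The proposition is proved in Appendix~\ref{app:prices}.

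\subsection{Port Potentials}\label{sec:potentials}

Suppose that all loads in $\cC$ are at most $\alpha$. For each port $v$, maximizing its load over stationary flows is a feasible linear program with value at most $\alpha$. By duality there is a function $\phi_v:\cZ\to\R$ such that
\[
\sum_{r\ni v}\sigma_r(z,a)+\sum_{z'}P(z'\mid z,a)\phi_v(z')\le\phi_v(z)+\alpha\qquad\text{for all }z,a.
\]
Writing $\bm\phi(z)=(\phi_v(z):v\in V)$, we have
\begin{equation}\label{eq:potential}
\sum_{z'}P(z'\mid z,a)\bm\phi(z')+\sum_{r\in\cR}\sigma_r(z,a)\bm 1_r\ \le\ \bm\phi(z)+\alpha\bm 1 .
\end{equation}

We build the left side of \eqref{eq:potential} one term at a time. Fix $(z,a)$. List its possible successors $z_1,\dots,z_m$, with probabilities $P_1,\dots,P_m>0$, and list the classes as $r_1,\dots,r_R$, where $R=n^d$. The \emph{chain} of $(z,a)$ is the sequence of points
\begin{align}
\bm p^k&=\frac{P_1\bm\phi(z_1)+\dots+P_k\bm\phi(z_k)}{P_1+\dots+P_k},&&1\le k\le m,\label{eq:chain1}\\
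\bm p^{m+k}&=\bm p^{m+k-1}+\sigma_{r_k}(z,a)\bm 1_{r_k},&&1\le k\le R.\label{eq:chain2}
\end{align}
For $2\le k\le m$, the point $\bm p^k$ is a convex combination of $\bm p^{k-1}$ and $\bm\phi(z_k)$. The last point, $\bm p^{m+R}$, is the left side of \eqref{eq:potential}. Let $\Phi$ be the set of all points in all chains. Then
\begin{equation}\label{eq:Phi}
|\Phi|\le N(N+n^d).
\end{equation}

\subsection{A Potential for a Random Matching}\label{sec:certificate}

The next proposition makes no reference to the MDPN. It places no restriction on the positions or scales of the points.

\begin{proposition}\label{prop:main}
Let $\Phi\subseteq\R^V$ be finite, let $w\ge1$ be an integer, and suppose that $K$ in \eqref{eq:K} is less than $n$. For all but a fraction $|\Phi|2^{-w}$ of the perfect matchings $M$, there is a function $\Lambda:\R^V\to\R$ such that:
\begin{enumerate}
\item[(i)] $\Lambda$ is nondecreasing in each coordinate;
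\item[(ii)] $\Lambda(\bm p+t\bm 1)\le\Lambda(\bm p)+tK$ for all $\bm p\in\R^V$ and $t\ge0$;
\item[(iii)] if $\bm p\in\Phi$ and $\bm p=t\bm p'+(1-t)\bm p''$ with $t\in[0,1]$, then $\Lambda(\bm p)\ge t\Lambda(\bm p')+(1-t)\Lambda(\bm p'')$;
\item[(iv)] if $\bm p\in\Phi$, $r\in M$ and $t\ge0$, then $\Lambda(\bm p)\ge\Lambda(\bm p-t\bm 1_r)+t$.
\end{enumerate}
\end{proposition}

The restriction to $\Phi$ is essential. If (iv) held at every point, applying it once for each class of $M$ would give $\Lambda(\bm p+\bm 1)\ge\Lambda(\bm p)+n$, contrary to (ii).

\begin{proof}[Proof of Theorem~\ref{thm:typical}]
If $K\ge n$, the conclusion follows from the bound on the loads. Otherwise apply Proposition~\ref{prop:main} to the set $\Phi$ of Section~\ref{sec:potentials}. By \eqref{eq:Phi}, the exceptional fraction is at most the one stated. Take a non-exceptional $M$ and its function $\Lambda$.

Consider the chain of a pair $(z,a)$. Applying (iii) along \eqref{eq:chain1} gives
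\[
\Lambda(\bm p^m)\ge\sum_{z'}P(z'\mid z,a)\Lambda(\bm\phi(z')).
\]
Along \eqref{eq:chain2}, we apply (iv) to the classes in $M$ and (i) to the other classes. This gives
\[
\Lambda(\bm p^{m+R})\ge\Lambda(\bm p^m)+\sum_{r\in M}\sigma_r(z,a).
\]
Finally, \eqref{eq:potential}, (i) and (ii) give $\Lambda(\bm p^{m+R})\le\Lambda(\bm\phi(z))+\alpha K$. Together,
\[
\sum_{r\in M}\sigma_r(z,a)+\sum_{z'}P(z'\mid z,a)\Lambda(\bm\phi(z'))\le\Lambda(\bm\phi(z))+\alpha K .
\]
Average this inequality against any stationary flow. The terms involving $\Lambda$ cancel by \eqref{eq:flow}, which leaves the required bound.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose that $(\alpha/\kappa)\cB\subseteq\cC\subseteq\alpha\cB$. Then all loads are at most $\alpha$. Take
\[
w=\lfloor\log_2(N(N+n^d))\rfloor+1\le2\log_2N+d\log_2n+2 .
\]
The exceptional fraction in Theorem~\ref{thm:typical} is less than one, so its conclusion holds for some $M$. Since $(\alpha/\kappa)\bm 1_M\in\cC$, we obtain $n/\kappa\le K$. Rearranging gives the theorem.
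\end{proof}

\subsection{Two-Sided Switches}

We return to the applications from the introduction. In a \emph{two-sided switch}, each port receives a server with probability $g>0$ in each slot, independently. Servers wait in finite buffers and may expire, but a port that has just received a server holds one in that slot. The controller may attempt any matching whose ports all hold a server. An attempt on a class consumes one server at each of its ports, and serves a request with probability $\gamma>0$. In a quantum switch the servers are link-level entanglements. In an assemble-to-order system they are components.

Let $\cC_{\rm sw}$ be the capacity region of this system. No load can exceed $g$. A fixed matching can be served at rate $\gamma g^d$ per class, by attempting a class whenever all of its ports have just received a server. Hence, by \eqref{eq:greedy},
\begin{equation}\label{eq:sandwich}
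\gamma g^d\,\cB\subseteq\cC_{\rm sw}\subseteq dg\,\cB .
\end{equation}

\begin{corollary}\label{cor:twosided}
Fix $d$, $g$ and $\gamma$, and let $n\to\infty$.
\begin{enumerate}
\item[(a)] For fixed $0<\epsilon\le1-1/d$, an MDPN that approximates $\cC_{\rm sw}$ within a factor $n^{1-1/d-\epsilon}$ has size at least $\exp(n^{\epsilon-o(1)})$.
\item[(b)] Suppose that an MDPN of size $n^{O(1)}$ has $\cC\subseteq\cC_{\rm sw}$. For all but a fraction $1/n$ of the perfect matchings $M$, the largest $t$ with $t\bm 1_M\in\cC$ is $O(n^{1/d-1}\log^4n)$. The switch itself supports $t=\gamma g^d$.
\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{eq:sandwich}, approximating $\cC_{\rm sw}$ within $\kappa$ implies approximating $\cB$ within $\kappa d/(\gamma g^{d-1})$. So (a) follows from Theorem~\ref{thm:lower}. For (b), apply Theorem~\ref{thm:typical} with $\alpha=g$ and $w=\lceil\log_2(nN(N+n^d))\rceil=O(\log n)$.
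\end{proof}

The inclusion in (b) holds whenever the policies of the reduced model can be carried out on the real switch. For pair requests, any such model of polynomial size supports only an $O(n^{-1/2}\log^4n)$ fraction of the feasible rate on almost all permutation traffic. This is so whichever policy is run on the model.

\section{Conclusions}

The capacity region of a crossbar has a short linear description, but every MDPN that represents it has exponential size. Among MDPNs of polynomial size, a service process with independent states already attains the best approximation factor, up to logarithms. A scalable version of WARP for large switches must therefore use the structure of the full service process, or adapt its model to the traffic. A fixed, small, explicitly listed MDP is not enough.

One quantitative question remains. For the crossbar and $1<\kappa\le\sqrt n$, our results place the logarithm of the smallest size between $\sqrt n/\kappa$ and $n/\kappa^2$, up to logarithmic terms and factors. The two bounds agree at $\kappa=\sqrt n$, and Theorem~\ref{thm:exact} shows that the upper one is correct at $\kappa=1$. We have not determined the order in between.

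\appendix

\section{Proof of Proposition~\ref{prop:main}}\label{app:prices}

We define a value $\Lambda(\bm p,S)$ for each small matching $S$, and let $\Lambda(\bm p)$ be the largest value over $S\subseteq M$ with $|S|\le w$. The main task is to show that, for $\bm p\in\Phi$ and most $M$, allowing $|S|\le2w$ does not increase this maximum. Properties (i)--(iv) then follow quickly.

We may assume that $1\le|\Phi|\le2^w$, since otherwise the statement is trivial. Set
\[
L=3dw\ell,\qquad\delta=50L\,n^{1/d-1},\qquad h=4\ell^2 .
\]
Then $K=3h\delta dn$. Since $\ell>1$ and $K<n$, we have
\begin{equation}\label{eq:params}
1/n\le\delta<1,\qquad w\le n/4,\qquad 2w\le L\le\delta dn .
\end{equation}
Let $\nu_\delta$ be the law of a random subset of $V$ that contains each port independently with probability $\delta$.

\subsection{Prices}

Let $\cG=\{W\subseteq V:|W|\le3\delta dn\}$. For a matching $S$ with $|S|\le2w$, let $\Theta(S)$ be the set of probability distributions $\theta$ on $\cG$ such that
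\begin{equation}\label{eq:cover}
h\sum_{W}\theta(W)\,|W\cap r|\ge1\qquad\text{for all }r\in S .
\end{equation}
This polytope is nonempty: it contains the point mass on any set consisting of one port from each class of $S$. Given \emph{prices} $\psi:\cG\to\R$, define
\begin{equation}\label{eq:value}
\Lambda(\bm p,S)=\min_{\theta\in\Theta(S)}\ \sum_W\theta(W)\big[h\,p(W)+\psi(W)\big].
\end{equation}
We choose the prices so that every relevant minimum has a widely spread minimizer.

\begin{lemma}\label{lem:prices}
Let $\Gamma=2(4n^{d+1})^w$. There are prices $\psi$ with the following property. For every $\bm p\in\Phi$ and every matching $S$ with $|S|\le w$, the minimum in \eqref{eq:value} is attained by some $\theta_{\bm p,S}$ satisfying
\[
\theta_{\bm p,S}(W)\le\Gamma\,\nu_\delta(W)\qquad\text{for all }W\in\cG .
\]
\end{lemma}

\begin{proof}
There are at most $2^w(n^d+1)^w\le(4n^d)^w$ pairs $(\bm p,S)$. Consider the linear program that chooses $\theta_{\bm p,S}\in\Theta(S)$ for every pair so as to
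\begin{equation}\label{eq:market}
\text{minimize}\quad\sum_{\bm p,S}\sum_W\theta_{\bm p,S}(W)\,h\,p(W)
\quad\text{subject to}\quad\sum_{\bm p,S}\theta_{\bm p,S}(W)\le\Gamma\nu_\delta(W),\quad W\in\cG .
\end{equation}

We check that it is feasible. Given $S$, let $I$ consist of one port from each class of $S$. By independence and Markov's inequality, the event
\[
\{W: I\subseteq W,\ |W\setminus I|\le2\delta dn\}
\]
has $\nu_\delta$-probability at least $\delta^w/2\ge n^{-w}/2$. By \eqref{eq:params}, this event is contained in $\cG$. So $\nu_\delta$ conditioned on it belongs to $\Theta(S)$ and is at most $2n^w\nu_\delta$. These conditional laws satisfy the constraints in \eqref{eq:market}.

Take an optimal solution, and let $\psi(W)\ge0$ be optimal dual multipliers for the constraints displayed in \eqref{eq:market}. By linear programming duality, the solution minimizes
\[
\sum_{\bm p,S}\sum_W\theta_{\bm p,S}(W)\big[h\,p(W)+\psi(W)\big]
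\]
over the product of the sets $\Theta(S)$. This problem separates over the pairs, so each $\theta_{\bm p,S}$ attains \eqref{eq:value}. The bound on $\theta_{\bm p,S}$ follows from the constraints in \eqref{eq:market}.
\end{proof}

We fix these prices and minimizers from now on. They do not depend on $M$.

\subsection{Extensions that Increase the Value}

Fix $\bm p\in\Phi$ and a matching $S$ with $|S|\le w$, and write $\theta=\theta_{\bm p,S}$. Partition the support of $\theta$ into \emph{cells}, placing two sets in the same cell when they have the same intersection with $V(S)$. There are at most $2^{dw}$ cells. Call a cell $\cW$ \emph{heavy} if $\theta(\cW)\ge2^{-dw-1}$. The heavy cells have total mass at least $1/2$. By Lemma~\ref{lem:prices}, each heavy cell satisfies
\begin{equation}\label{eq:heavy}
\nu_\delta(\cW)\ge\frac{2^{-dw-1}}{\Gamma}\ge\big(2^{d+4}n^{d+1}\big)^{-w}\ge(dn)^{-3dw}=e^{-L}.
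\end{equation}
We say that a family $\cW$ \emph{avoids} a matching $T$ if
\[
|W\cap V(T)|\le|T|/\ell\qquad\text{for every }W\in\cW .
\]

\begin{lemma}\label{lem:extend}
Let $S^*\supseteq S$ be a matching with $|S^*|\le2w$ and $\Lambda(\bm p,S^*)>\Lambda(\bm p,S)$. Then there is a nonempty $T\subseteq S^*\setminus S$ such that the heavy cells avoiding $T$ have total $\theta$-mass at least $1/4$.
\end{lemma}

\begin{proof}
Moving mass within a cell does not change the left side of \eqref{eq:cover} for any $r\in S$. Since $\theta$ is optimal, the cost $h\,p(W)+\psi(W)$ is therefore constant on each cell. Let $\Theta'$ be the set of distributions on the support of $\theta$ that give each cell the same mass as $\theta$ does. Every member of $\Theta'$ lies in $\Theta(S)$ and has cost $\Lambda(\bm p,S)$.

By hypothesis, no member of $\Theta'$ lies in $\Theta(S^*)$. So each member violates \eqref{eq:cover} for some $r\in S^*\setminus S$. The minimax theorem now gives a probability vector $\bm y$ on $S^*\setminus S$ with
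\begin{equation}\label{eq:minimax}
h\sum_{\text{cells }\cW}\theta(\cW)\max_{W\in\cW}\ \sum_{r}y_r|W\cap r|<1 .
\end{equation}

We have $\sum_{k\le2w}1/k\le1+\ln(2w)\le\ell$. Hence, for some $k$, the $k$th largest entry of $\bm y$ is at least $1/(k\ell)$. Let $T$ consist of the classes with the $k$ largest entries. Then \eqref{eq:minimax} gives
\[
\sum_{\text{cells }\cW}\theta(\cW)\max_{W\in\cW}|W\cap V(T)|<\frac{k\ell}{h}=\frac{k}{4\ell}.
\]
By Markov's inequality, the cells that do not avoid $T$ have mass less than $1/4$. The cells that are not heavy have mass at most $1/2$, and the lemma follows.
\end{proof}

\subsection{Counting Avoided Matchings}

The next lemma shows that a heavy cell avoids few matchings. Its double-counting step is the minimal-fragment argument of \citet{PP}.

\begin{lemma}\label{lem:count}
If $\nu_\delta(\cW)\ge e^{-L}$ and $1\le k\le L$, then $\cW$ avoids at most $\big(e^2(4L/\delta)^d\big)^k$ matchings of size $k$.
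\end{lemma}

\begin{proof}
Let $\cX$ be the family of sets $V(T)$, where $T$ ranges over the avoided matchings of size $k$. Each $X\in\cX$ has $dk$ elements and arises from at most $(k!)^{d-1}\le k^{dk}$ matchings. It is therefore enough to prove
\begin{equation}\label{eq:X}
|\cX|\le e^{2k}\Big(\frac{4L}{\delta k}\Big)^{dk}.
\end{equation}

Let $\cD$ be the family of all $W\subseteq V$ with $|W\cap X|\le k/\ell$ for every $X\in\cX$. It contains $\cW$ and is closed under taking subsets. Put $j=\lceil L/k\rceil\le2L/k$ and $\eta=\delta/j$. The union of $j$ independent samples from $\nu_\eta$ has law $\nu_{\delta'}$ for some $\delta'\le\delta$. So this union lies in $\cD$ with probability at least $e^{-L}$. When it does, all $j$ samples lie in $\cD$. Thus
\begin{equation}\label{eq:sprinkle}
\nu_\eta(\cD)\ge e^{-L/j}\ge e^{-k}.
\end{equation}

For $W\in\cD$, let $\cF(W)$ be the family of inclusion-minimal members of $\{X\setminus W:X\in\cX\}$. Every $X\in\cX$ contains a member of $\cF(W)$, and every such member has at least $dk-k/\ell$ elements. So $X$ is obtained from a member of $\cF(W)$ by adding at most $k/\ell$ ports, the exact number being determined by that member. Since $|V|^{k/\ell}=e^k$,
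\begin{equation}\label{eq:frag}
|\cX|\le e^k\,|\cF(W)|\qquad\text{for every }W\in\cD .
\end{equation}

We now count the pairs $(W,F)$ with $W\in\cD$ and $F\in\cF(W)$ according to their union $U=W\cup F$. Such a union contains a member of $\cX$. Fix one, $X_U$, depending only on $U$. Then $X_U\setminus W\subseteq F$, and minimality forces $X_U\setminus W=F$. In particular $F\subseteq X_U$. As $W=U\setminus F$, at most $2^{dk}$ pairs have a given union. Each such pair satisfies $\nu_\eta(W)\le\eta^{-dk}\nu_\eta(U)$. Therefore
\[
\sum_{W\in\cD}\nu_\eta(W)\,|\cF(W)|\le(2/\eta)^{dk}\le\Big(\frac{4L}{\delta k}\Big)^{dk}.
\]
By \eqref{eq:sprinkle} and \eqref{eq:frag}, the left side is at least $e^{-2k}|\cX|$. This proves \eqref{eq:X}.
\end{proof}

\subsection{A Random Perfect Matching}

Let $M$ be a uniformly random perfect matching, and define
\[
\Lambda(\bm p)=\max\{\Lambda(\bm p,S):S\subseteq M,\ |S|\le w\},\qquad\bm p\in\R^V .
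\]

\begin{lemma}\label{lem:stable}
Fix $\bm p\in\Phi$. With probability at least $1-2^{-w}$,
\begin{equation}\label{eq:stable}
\Lambda(\bm p,S^*)\le\Lambda(\bm p)\qquad\text{for all }S^*\subseteq M\text{ with }|S^*|\le2w .
\end{equation}
\end{lemma}

\begin{proof}
For a matching $S$ with $|S|\le2w$, let $E_S$ be the event that some $S^*$ with $S\subseteq S^*\subseteq M$ and $|S^*|\le2w$ has $\Lambda(\bm p,S^*)>\Lambda(\bm p)$. We prove by downward induction on $|S|$ that
\begin{equation}\label{eq:induction}
\Prob(E_S\mid S\subseteq M)\le2^{|S|-w}.
\end{equation}
The lemma is the case $S=\emptyset$. For $|S|>w$ the bound is trivial.

Let $|S|\le w$, and take $\theta=\theta_{\bm p,S}$ with its cells. For a heavy cell $\cW$, let $\cT(\cW)$ be the set of nonempty matchings $T$ that are avoided by $\cW$, use no port of $V(S)$, and satisfy $|S|+|T|\le2w$. None of these objects depends on $M$.

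Suppose that $E_S$ occurs, with witness $S^*$. Then $\Lambda(\bm p,S^*)>\Lambda(\bm p)\ge\Lambda(\bm p,S)$, so Lemma~\ref{lem:extend} supplies a set $T\subseteq S^*\setminus S$. The same witness shows that $E_{S\cup T}$ occurs. Consequently
\begin{equation}\label{eq:indicator}
\mathbb I[E_S]\le4\sum_{\cW\text{ heavy}}\theta(\cW)\sum_{T\in\cT(\cW)}\mathbb I[E_{S\cup T}].
\end{equation}
If $T\in\cT(\cW)$ has size $k$, then $|S|+k\le2w\le n/2$, and so
\[
\Prob(T\subseteq M\mid S\subseteq M)=\left(\frac{(n-|S|-k)!}{(n-|S|)!}\right)^{d-1}\le\Big(\frac2n\Big)^{(d-1)k}.
\]
The event $E_{S\cup T}$ implies $S\cup T\subseteq M$. We take conditional expectations in \eqref{eq:indicator}, and use the induction hypothesis together with \eqref{eq:heavy} and Lemma~\ref{lem:count}. This gives
\begin{align*}
\Prob(E_S\mid S\subseteq M)
&\le4\sum_{k=1}^{2w}\Big(e^2\Big(\frac{4L}{\delta}\Big)^d\Big(\frac2n\Big)^{d-1}\Big)^k\,2^{|S|+k-w}\\
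&=2^{|S|-w}\cdot4\sum_{k=1}^{2w}\Big(e^2\Big(\frac{8}{50}\Big)^d\Big)^k ,
\end{align*}
where we substituted the value of $\delta$. Since $d\ge2$, we have $e^2(8/50)^d<1/5$. The last sum is therefore at most $1/4$, which proves \eqref{eq:induction}.
\end{proof}

\subsection{Verification of the Four Properties}

By Lemma~\ref{lem:stable} and a union bound, all but a fraction $|\Phi|2^{-w}$ of the perfect matchings satisfy \eqref{eq:stable} for every $\bm p\in\Phi$. Fix such a matching $M$.

By \eqref{eq:value}, the value $\Lambda(\bm p,S)$ is concave and nondecreasing in $\bm p$. It is also nondecreasing in $S$, because enlarging $S$ adds constraints. Replacing $\bm p$ by $\bm p+t\bm 1$ increases each cost by $th|W|\le tK$. Taking the maximum over $S$ proves (i) and (ii).

For (iii), let $S'$ and $S''$ attain $\Lambda(\bm p')$ and $\Lambda(\bm p'')$. Their union is a subset of $M$ with at most $2w$ classes. By \eqref{eq:stable}, concavity and monotonicity in $S$,
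\begin{align*}
\Lambda(\bm p)\ge\Lambda(\bm p,S'\cup S'')
&\ge t\Lambda(\bm p',S'\cup S'')+(1-t)\Lambda(\bm p'',S'\cup S'')\\
&\ge t\Lambda(\bm p')+(1-t)\Lambda(\bm p'').
\end{align*}

For (iv), put $\bm p'=\bm p-t\bm 1_r$ and let $S'$ attain $\Lambda(\bm p')$. By \eqref{eq:cover}, every $\theta\in\Theta(S'\cup\{r\})$ costs at least $t$ more at $\bm p$ than at $\bm p'$. Since $|S'\cup\{r\}|\le2w$, we can apply \eqref{eq:stable} again:
\[
\Lambda(\bm p)\ge\Lambda(\bm p,S'\cup\{r\})\ge\Lambda(\bm p',S'\cup\{r\})+t\ge\Lambda(\bm p')+t .
\]
This proves Proposition~\ref{prop:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

It remains to prove the lower bound. Suppose that $d=2$ and $\cC=\alpha\cB$. Take the potentials $\bm\phi$ and the set $\Phi$ from Section~\ref{sec:potentials}. We assign a pair in $\Phi\times\cZ$ to each perfect matching, and show that each pair is assigned to few matchings.

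\medskip\noindent\textit{A recurrent class for $M$.}
Fix a perfect matching $M$. Some stationary flow $x$ has service rate at least $\alpha\bm 1_M$. As no load exceeds $\alpha$, its rate is exactly $\alpha\bm 1_M$. Averaging \eqref{eq:potential} against $x$ then gives an equality. Hence, for every pair $(z,a)$ in the support of $x$, inequality \eqref{eq:potential} is an equality and $\sigma_r(z,a)=0$ for $r\notin M$.

For each state $z$ of positive mass under $x$, choose an action $a(z)$ with $x(z,a(z))>0$. By \eqref{eq:flow}, these states form a closed set under the chosen actions. Let $\cZ_M$ be a recurrent class of the resulting Markov chain, and fix $z_0\in\cZ_M$.

Let $\{i,j\}\in M$. Subtracting coordinate $j$ of \eqref{eq:potential} from coordinate $i$ shows that $\phi_i-\phi_j$ is harmonic on $\cZ_M$. It is therefore constant there. Let $\Phi_M\subseteq\Phi$ consist of the points in the chains of the pairs $(z,a(z))$ with $z\in\cZ_M$. By \eqref{eq:chain1} and \eqref{eq:chain2},
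\begin{equation}\label{eq:matched}
p_i-\phi_i(z_0)=p_j-\phi_j(z_0)\qquad\text{for all }\bm p\in\Phi_M,\ \{i,j\}\in M .
\end{equation}

\medskip\noindent\textit{A point with no dominant value.}
Call $\bm p\in\R^V$ \emph{flat} if $\bm p-\bm\phi(z_0)$ takes a single value on more than $2n/3$ of the inputs, and denote that value by $f(\bm p)$. We claim that some point of $\Phi_M$ is not flat.

Suppose that all of them are flat. The chain of $(z,a(z))$ ends at $\bm\phi(z)+\alpha\bm 1$, so $\bm\phi(z)$ is also flat for every $z\in\cZ_M$. Any three sets of more than $2n/3$ inputs have a common member. Hence $f$ preserves each two-term convex combination in \eqref{eq:chain1}. Any two such sets share more than $n/3\ge1$ inputs, while a step of \eqref{eq:chain2} changes at most one input coordinate. Hence $f$ is constant along \eqref{eq:chain2}. It follows that
\[
f(\bm\phi(z))+\alpha=\sum_{z'}P(z'\mid z,a(z))\,f(\bm\phi(z')),\qquad z\in\cZ_M .
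\]
Averaging against the stationary law on $\cZ_M$ gives $\alpha=0$, a contradiction. We assign to $M$ a pair $(\bm p,z_0)$ with $\bm p\in\Phi_M$ not flat.

\medskip\noindent\textit{Counting.}
Fix such a pair, and partition the inputs according to the value of $\bm p-\bm\phi(z_0)$. Every part has at most $2n/3$ elements, so some union $I$ of parts has $n/3\le|I|\le2n/3$. Indeed, either one part already has this size, or all parts are smaller than $n/3$ and we add parts until the total first reaches $n/3$. Let $J$ be the set of outputs at which $\bm p-\bm\phi(z_0)$ takes one of the values that it takes on $I$. Both $I$ and $J$ can be chosen as functions of the pair alone.

By \eqref{eq:matched}, every matching assigned to this pair matches $I$ onto $J$. The fraction of perfect matchings that do so is at most
\[
\binom{n}{|I|}^{-1}\le\binom{n}{\lceil n/3\rceil}^{-1}.
\]
By \eqref{eq:Phi}, there are at most $|\Phi||\cZ|\le N^2(N+n^2)$ pairs. This gives the stated inequality. Finally, $\binom{n}{\lceil n/3\rceil}\ge2^{0.91n}$ for large $n$, and so $N\ge2^{0.3n}$ for large $n$.\hfill$\square$

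\end{document}
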